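\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dar}{\textsc{Dial-a-Ride}}
\newcommand{\smart}{\textsc{Smartstart}}
\newcommand{\opt}{\textsc{Opt}}

\title{A Short Proof of the Tight Bound for Smartstart\\
for Open Online Dial-a-Ride on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online \dar{} on the line, one server has to carry out transportation
requests that are revealed over time. The algorithm \smart{} serves them in
batches and uses a parameter $\Theta>1$ to decide how long to delay each batch.
For the open, non-preemptive problem with any server capacity, Birx and Disser
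[STACS'19] proved that its competitive ratio is exactly $\rho^*\approx2.94$ for
one value $\Theta^*\approx2.05$, and strictly larger for all other values.

We give a short, self-contained proof of this theorem. The hard case of the
upper bound reduces to cutting off the optimum trajectory at one point. For the
lower bound, one construction takes the place of six. The same argument gives
the exact competitive ratio for every $\Theta\in(1,\Theta^*]$.
\end{abstract}

\section{Introduction}

An elevator has to commit to its movements before it knows who will call it
next. \emph{Online \dar{} on the line} models this situation: requests for
transport between two points of $\mathbb R$ arrive over time, and a server of
unit speed and capacity $c\in\mathbb N\cup\{\infty\}$ tries to complete all of
them as early as possible. We consider the \emph{open, non-preemptive} version,
in which the server may finish anywhere and may unload a request only at its
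destination. An algorithm is judged by its \emph{competitive ratio}, the
worst-case quotient of its completion time and that of an offline optimum.

The algorithm \smart{} of Ascheuer, Krumke and Rambau~\cite{AKR} repeatedly
serves all pending requests by a shortest schedule, but it starts a schedule at
time $t$ only if it can finish it by time $\Theta t$. Birx and Disser~\cite{BD}
found the best parameter $\Theta>1$ on the line, together with its competitive
ratio. This paper gives a simpler proof of their result. Statement numbers and
comparisons refer to the arXiv version of~\cite{BD}.

\subparagraph*{Results and techniques.}
Let $\rho(\Theta)$ be the competitive ratio of \smart{} with parameter
$\Theta$, and let
\[
 f_1(\Theta):=\frac{\Theta(2\Theta+2)}{(\Theta-1)(\Theta+2)}
 =2+\frac{4}{\Theta^2+\Theta-2},
 \qquad
 f_2(\Theta):=\Theta+1-\frac{\Theta-1}{3\Theta+3}.
\]
These functions cross at $\Theta^*\approx2.0526$, with value
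$\rho^*\approx2.93768$. The main theorem of Birx and Disser
\cite[Theorem~4.9]{BD} says that, for every capacity, $\rho(\Theta^*)=\rho^*$
and $\rho(\Theta)>\rho^*$ for all other $\Theta>1$. We prove it as
Theorem~\ref{thm:main}.

For the upper bound $\rho\le\max\{f_1,f_2\}$ (Section~\ref{sec:upper}), we keep
their distinction of whether the server waits before its last schedule. The
difficult case is the one without waiting. There, the original proof uses three
lemmas on the extreme positions of the instance and of a schedule, followed by
a case analysis with a threshold \cite[Lemmas~3.4--3.6, Proposition~3.7]{BD}.
We replace all of this by one inequality (Lemma~\ref{lem:key}). It bounds the
length of the penultimate schedule from above and from below in terms of the
schedule's rightmost point, and then eliminates that point.

The original lower bound uses six constructions, each for its own range of
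$\Theta$ \cite[Propositions~4.2, 4.3, Lemmas~4.4--4.7]{BD}. We analyze a single
construction that is valid for all $\Theta>1$ (Lemma~\ref{lem:instance}). It
has one free parameter, and inserting the two extreme values gives
$\rho\ge f_1$ for $\Theta>1$ and $\rho\ge\min\{f_2,3\}$ for $\Theta\ge2$.

We use no earlier result without proof, but several ideas come from~\cite{BD}.
Our Lemma~\ref{lem:length} is their Lemma~3.2, with a condensed form of their
argument. They already shorten the optimum trajectory by deleting its outer
parts (their Lemma~3.4) and compare the result with a schedule that visits the
extreme points (their Lemma~3.6). Luring the server away from the origin is
their idea too: their lure ends with a step that multiplies the position by
$\Theta$, and ours repeats that step. Our construction interpolates between
the instance of their Proposition~4.3 and a variant of the one in their
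Lemma~4.7.

\subparagraph*{Significance.}
The contribution is the proof, which is the shortest we know of and needs no
numerical estimate of $\Theta^*$ or $\rho^*$. As a by-product, it shows
$\rho(\Theta)=f_1(\Theta)$ on all of $(1,\Theta^*]$, whereas the bounds
in~\cite{BD} leave a gap for $\Theta<2$. We do not revisit the separate result
of~\cite{BD} on the closed version.

\subparagraph*{Further related work.}
Krumke~\cite{K} proved an upper bound of $2+\sqrt2$ for \smart{} for the open
problem in general metric spaces; see also the thesis of Birx~\cite{B}. Better
algorithms have since been found. Birx, Disser and Schewior~\cite{BDS} changed
the waiting rule and obtained a ratio of about $2.67$ on the line, with an
analysis that reuses Lemmas~3.4 and~3.6 of~\cite{BD}. They also gave a lower
bound of about $2.0585$ for all deterministic algorithms when $c<\infty$.
Balig\'acs et al.~\cite{BDMW,BDSW} introduced the algorithm \textsc{Lazy},
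which may interrupt its schedules, and showed that it achieves a ratio of about
$2.457$ in general metric spaces. If the source and destination of each request
coincide, the best possible deterministic ratio on the line is about $2.04$, by
work of Bjelde et al.~\cite{Bj}.

\section{Preliminaries}

Fix a capacity $c\in\mathbb N\cup\{\infty\}$. An instance $\sigma$ consists of
finitely many requests $(a,b;r)$. Such a request has to be collected at
$a\in\mathbb R$, no earlier than its release time $r\ge0$, and delivered to
$b\in\mathbb R$. If $a=b$, we call it a \emph{point request}. The server starts
at the origin at time $0$, moves with speed at most $1$, and holds at most $c$
requests at a time. An online algorithm learns of a request at its release
time. We write $\opt$ for an optimum offline solution and $\opt(\sigma)$ for
its completion time.

A \emph{schedule} for a set $R$ of released requests is a unit-speed walk that
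serves $R$ and ends with its last delivery. Let $L(p,R)$ be the minimum length
of such a schedule starting at $p$, and let $R_t$ be the set of requests that
are released but unserved at time $t$. Algorithm~\ref{alg} defines \smart{}.
Ties between shortest schedules may be broken by any rule.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$j=1,2,\dots$}{
 $p_j\leftarrow$ current position\;
 wait until the current time $t$ satisfies $R_t\ne\emptyset$ and
 $L(p_j,R_t)\le(\Theta-1)t$\;
 $t_j\leftarrow t$\;
 follow a shortest schedule $S_j$ for $R_{t_j}$, disregarding new requests\;
}
\caption{\smart{} with parameter $\Theta>1$}\label{alg}
\end{algorithm}

Let $S_1,\dots,S_N$ be the schedules executed on $\sigma$, let $\ell_j$ be the
length of $S_j$, and put $t_0=\ell_0=0$. Then $\smart(\sigma)=t_N+\ell_N$, and
$\rho(\Theta)$ is the supremum of $\smart(\sigma)/\opt(\sigma)$ over all
instances with $\opt(\sigma)>0$. (If $\opt(\sigma)=0$, then also
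$\smart(\sigma)=0$.) For $1\le j\le N$, the starting condition and the speed
limit give
\begin{equation}\label{eq:basic}
 \ell_j\le(\Theta-1)t_j
 \qquad\text{and}\qquad
 |p_j|\le t_{j-1}+\ell_{j-1}\le\Theta t_{j-1}.
\end{equation}

On $(1,\infty)$, the function $f_1$ is strictly decreasing, while
$f_2(\Theta)=\Theta+\frac23+\frac{2}{3(\Theta+1)}$ is strictly increasing and
unbounded. Since $f_1(2)=3>f_2(2)$, they agree at exactly one point
$\Theta^*>1$, and
\begin{equation}\label{eq:star}
 \Theta^*>2,\qquad \rho^*:=f_1(\Theta^*)=f_2(\Theta^*)<3.
\end{equation}

\section{Upper Bound for the Open Version}\label{sec:upper}

Fix $\Theta>1$ and an instance $\sigma$. After scaling time and space, we may
assume $\opt(\sigma)=1$. Let $x(s)$ be the position of \opt{} at time
$s\in[0,1]$.

No request of $S_j$ is released before $t_{j-1}$. In particular,
$t_{j-1}\le1$. Moreover, for any $s\le t_{j-1}$, we can serve these requests by
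walking from $p_j$ to $x(s)$ and imitating \opt{} from time $s$ on, leaving out
all other requests. Hence
\begin{equation}\label{eq:copy}
 \ell_j\le|p_j-x(s)|+1-s\qquad\text{for all }s\in[0,t_{j-1}].
\end{equation}

\begin{lemma}\label{lem:length}
For $1\le j\le N$, we have $\ell_j\le\frac{2\Theta+2}{\Theta+2}$.
\end{lemma}

\begin{proof}
The point $p_j$ is the origin or a destination, so $p_j=x(\tau)$ for some
$\tau\in[0,1]$. If $\tau\le t_{j-1}$, then \eqref{eq:copy} with $s=\tau$ gives
$\ell_j\le1$. Otherwise $|p_j-x(t_{j-1})|\le1-t_{j-1}$. Applying
\eqref{eq:copy} with $s=t_{j-1}$ and with $s=0$, and using \eqref{eq:basic}, we
get
\[
 \ell_j\le2-2t_{j-1}\qquad\text{and}\qquad\ell_j\le1+\Theta t_{j-1}.
\]
Add $\Theta$ times the first inequality to twice the second.
\end{proof}

This settles the case in which the server waits before its last schedule. The
term $\Theta$ below accounts for a waiting period that is ended by the release
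of a request.

\begin{proposition}\label{prop:wait}
If $t_N>t_{N-1}+\ell_{N-1}$, then $\smart(\sigma)\le\max\{f_1(\Theta),\Theta\}$.
\end{proposition}

\begin{proof}
If $t_N\le1$, then $t_N+\ell_N\le\Theta$ by \eqref{eq:basic}. Otherwise all
requests are released strictly before $t_N$, so the waiting ends exactly when
$(\Theta-1)t_N=\ell_N$. Lemma~\ref{lem:length} then gives
$t_N+\ell_N=\frac{\Theta}{\Theta-1}\ell_N\le f_1(\Theta)$.
\end{proof}

The other case rests on the next lemma, which is the only step of the upper
bound that uses the geometry of the line.

\begin{lemma}\label{lem:key}
Let $N\ge2$ and $d:=1-|p_N-x(t_{N-1})|$. Then $\ell_{N-1}\le(3\Theta+3)\,d$.
\end{lemma}

\begin{proof}
Write $t=t_{N-1}$, $\ell=\ell_{N-1}$, $p=p_{N-1}$ and $q=p_N$, so that
$S_{N-1}$ leads from $p$ to $q$. Reflecting the line if necessary, we assume
$q\le x(t)$, that is, $x(t)=q+1-d$.

Since $q$ is the destination of a request of $S_{N-1}$, we have $q=x(\tau)$ for
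some $\tau\in[t_{N-2},1]$. Thus $d\ge1-|t-\tau|\ge\min\{t,\tau\}$. If $d\ge t$,
the claim follows from $\ell\le(\Theta-1)t$. So let $d\ge\tau$. Then
\begin{equation}\label{eq:ends}
 |q|\le\tau\le d\qquad\text{and}\qquad|p|\le\Theta t_{N-2}\le\Theta d.
\end{equation}

Let $m$ be the rightmost point visited by $S_{N-1}$. Clearly,
\begin{equation}\label{eq:below}
 \ell\ge(m-p)+(m-q).
\end{equation}
Now take the walk that goes from $p$ to the origin and then follows \opt{}, and
delete all its parts to the right of $m$. What remains is a walk from $p$ that
still serves the requests of $S_{N-1}$, because neither $p$ nor any of their
sources and destinations lies to the right of $m$. The original walk leads from
$p\le m$ through $x(t)$, so the deleted length is at least $x(t)-m$ (trivially
so if $x(t)\le m$). As $S_{N-1}$ is a shortest schedule,
\begin{equation}\label{eq:above}
 \ell\le|p|+1-(x(t)-m)=|p|+d+m-q.
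\end{equation}
Subtracting \eqref{eq:below} from twice \eqref{eq:above} eliminates $m$, and
\eqref{eq:ends} yields
\[
 \ell\le2|p|+p+2d-q\le(3\Theta+3)\,d.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nowait}
If $t_N=t_{N-1}+\ell_{N-1}$, then $\smart(\sigma)\le f_2(\Theta)$.
\end{proposition}

\begin{proof}
We have $N\ge2$, since otherwise $t_N=\ell_N=0$, contrary to $\opt(\sigma)=1$.
With $d$ as in Lemma~\ref{lem:key}, inequality \eqref{eq:copy} gives
$\ell_N\le2-d-t_{N-1}$. Using that lemma and
$\ell_{N-1}\le(\Theta-1)t_{N-1}\le\Theta-1$, we obtain
\begin{align*}
 t_N+\ell_N\le2+\ell_{N-1}-d
 &\le2+\Bigl(1-\frac1{3\Theta+3}\Bigr)\ell_{N-1}\\
 &\le2+\Bigl(1-\frac1{3\Theta+3}\Bigr)(\Theta-1)=f_2(\Theta).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:upper}
For every capacity and every $\Theta>1$, we have
$\rho(\Theta)\le\max\{f_1(\Theta),f_2(\Theta)\}$.
\end{theorem}

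\begin{proof}
Combine Propositions~\ref{prop:wait} and~\ref{prop:nowait} with
$\Theta<f_2(\Theta)$.
\end{proof}

\section{Lower Bound for the Open Version}\label{sec:lower}

Our construction has three stages. Up to small errors, the first lures the
server to position $\Theta$, the second sends it via a point $m$ to position
$-1$, and the third calls it back to the right. The offline server goes to $-1$
at once and then serves everything in one sweep.

\begin{lemma}\label{lem:instance}
Let $\Theta>1$ and $m\in[\Theta,2\Theta+1]$, and put $\ell:=\Theta+m+2$ and
$t:=\max\{\Theta,\frac{\ell}{\Theta-1}\}$. For every capacity,
\[
 \text{(a)}\quad\rho(\Theta)\ge\frac{t+\ell}{m+2},
 \qquad\qquad
 \text{(b)}\quad\rho(\Theta)\ge1+\frac{t+\ell-1}{\max\{t,m+2\}}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\Theta^{-n}$, where $n\in\mathbb N$ is so large that
$1+\varepsilon<\Theta$. We shift the coordinates so that the online and the
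offline server both start at position $\varepsilon$.

\emph{Stage 1.} For each $\tau\in\{\Theta^{-n},\dots,\Theta^{-1},1\}$, release
a point request at position $\Theta\tau$ at time $\tau$. If \smart{} is idle at
position $\tau$ at time $\tau$, then this request is at distance
$(\Theta-1)\tau$. The server therefore leaves at once and reaches position
$\Theta\tau$ at time $\Theta\tau$. By induction from $\tau=\varepsilon$, the
last schedule of this stage starts at time $1$ and ends at position $\Theta$ at
time $\Theta$.

\emph{Stage 2.} Put $q:=-1-\varepsilon$ and $u:=\frac{m-1}{2}\in(0,\Theta]$.
Cut the interval $[u,m]$ at all positions of Stage~1 requests in its interior.
At time $1+\varepsilon$, release a point request at $q$ and, for each piece, a
request from its left end to its right end. (The cuts let a server of capacity
$1$ attend to the Stage~1 requests on its way.)

We claim that every shortest schedule for Stage~2 from position $\Theta$ has
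length $\ell+\varepsilon$ and ends at $q$. Every schedule crosses each part of
$[u,m]$ from left to right. If it ends at $q$, its length is $\Theta-q$ plus
twice its total movement to the right, and thus at least
\[
 (\Theta-q)+2(m-u)=\ell+\varepsilon.
\]
The walk $\Theta\to u\to m\to q$ attains this value. Any schedule that does not
end at $q$ visits $q$ and later ends in $[u,m]$. It therefore crosses each part
of $[q,m]$ from left to right, and it also moves at least $\Theta-q$ to the
left. Its length is at least $(m-q)+(\Theta-q)=\ell+2\varepsilon$, which proves
the claim.

Consequently, \smart{} starts this schedule at time
$t_\varepsilon:=\max\{\Theta,\frac{\ell+\varepsilon}{\Theta-1}\}\ge t$ and
finishes it at $q$, later than time $t+\ell$.

The offline server walks to $q$, arrives at time $1+2\varepsilon$, and from
then on moves right. It passes each position $y\ge q$ at time
$y+2+3\varepsilon$. All requests of the first two stages are released before
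this sweep begins, so it serves them by time $m+2+3\varepsilon$, holding at
most one at a time. Ending the instance here and letting $n\to\infty$
proves~(a).

\emph{Stage 3.} Put $T:=\max\{t_\varepsilon,m+2\}$ and release a point request
at position $T-2\ge m$ at time $T+\varepsilon$. The offline server continues
its sweep and finishes at time $T+3\varepsilon$. Since the request appears
after time $t_\varepsilon$, \smart{} first completes its Stage~2 schedule and
then has to travel from $q$ to $T-2$. Hence
\[
 \rho(\Theta)\ge\frac{t+\ell+T-1}{T+3\varepsilon}.
\]
As $n\to\infty$, we have $T\to\max\{t,m+2\}$, which proves~(b).
\end{proof}

We now insert the two extreme values of $m$.

\begin{proposition}\label{prop:f1}
For every capacity and every $\Theta>1$, we have $\rho(\Theta)\ge f_1(\Theta)$.
\end{proposition}

\begin{proof}
Take $m=\Theta$ in Lemma~\ref{lem:instance}(a). Then $m+2=\Theta+2$ and
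$t+\ell\ge\frac{\Theta}{\Theta-1}\ell=\frac{\Theta(2\Theta+2)}{\Theta-1}$.
\end{proof}

\begin{proposition}\label{prop:f2}
For every capacity and every $\Theta\ge2$, we have
$\rho(\Theta)\ge\min\{f_2(\Theta),3\}$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:instance}(b). For $\Theta\le\frac52$, take
$m=2\Theta+1$. Then $\ell=3\Theta+3$ and
$t=\frac{\ell}{\Theta-1}=3+\frac6{\Theta-1}\ge7$. The bound in (b) is the
smaller of
\[
 1+\frac{t+\ell-1}{t}=f_2(\Theta)
 \qquad\text{and}\qquad
 1+\frac{t+\ell-1}{m+2}\ge1+\frac{3\Theta+9}{2\Theta+3}\ge3.
\]
For $\Theta>\frac52$, take $m=\Theta$. Then $\ell-1=2\Theta+1$, and
$t=\max\{\Theta,2+\frac4{\Theta-1}\}$ lies in $[3,2\Theta+1]$. Thus $t+\ell-1$
is at least $2t$ and at least $2\Theta+4=2(m+2)$, so $\rho(\Theta)\ge3$.
\end{proof}

\begin{theorem}[Birx and Disser~\cite{BD}]\label{thm:main}
Consider open, non-preemptive online \dar{} on the line with any capacity
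$c\in\mathbb N\cup\{\infty\}$. With parameter $\Theta^*$, \smart{} has
competitive ratio exactly $\rho^*=f_1(\Theta^*)=f_2(\Theta^*)\approx2.93768$.
With any other parameter $\Theta>1$, its competitive ratio is strictly larger.
\end{theorem}

\begin{proof}
For $1<\Theta\le\Theta^*$, we have $f_2(\Theta)\le f_1(\Theta)$, so
Theorem~\ref{thm:upper} and Proposition~\ref{prop:f1} give
$\rho(\Theta)=f_1(\Theta)$. This equals $\rho^*$ at $\Theta^*$ and exceeds
$\rho^*$ for $\Theta<\Theta^*$. For $\Theta>\Theta^*$,
Proposition~\ref{prop:f2}, the monotonicity of $f_2$ and \eqref{eq:star} give
$\rho(\Theta)\ge\min\{f_2(\Theta),3\}>\rho^*$.
\end{proof}

\end{document}
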